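\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\cO{\mathcal{O}}
\def\cB{\mathcal{B}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\one{\mathbf{1}}
\def\Opt{\mathrm{Opt}}
\def\poly{\mathrm{poly}}
\def\ouralgo{\texttt{ReplayCUCB}}
\def\certify{\texttt{Certify}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Combinatorial Semi-Bandits with a Horizon-Free\\ Number of Oracle Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many calls to a linear optimization oracle are needed to learn in a stochastic combinatorial semi-bandit. For matroids, finitely many calls are known to suffice. For general constraints, the known bounds grow with the horizon $T$. We show that $\cO(n^2\log n)$ expected calls suffice over an infinite run, for every family of subsets of $n$ elements and every vector of means, whatever the gaps and ties. The algorithm is anytime and matches the gap-dependent and gap-free regret bounds of \texttt{CUCB} up to constants. Outside the oracle it runs in time $\cO(DT)+\poly(n,\log T)$, where $D$ is the size of the largest feasible set. We also prove a lower bound. Together, these results determine the worst-case number of calls required for near-optimal regret, up to a factor $\log n$. It is $n\min\{n,\log T/\log n\}$ for anytime learners, and $n\min\{n,\log\log T\}$ when the horizon is fixed.
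\end{abstract}

\section{Introduction}

In a combinatorial semi-bandit, a learner chooses in each round a feasible subset of a groundset of $n$ elements, and observes a random reward for every element chosen. Feasible subsets, called arms, have at most $D$ elements. They may be spanning trees, matchings, or paths in an acyclic network. There are usually exponentially many of them, so the learner reaches them through an oracle that maximizes a linear function.

The standard algorithm, \texttt{CUCB}, has near-optimal regret \citep{chen13,kveton15}, but it solves an optimization problem in every round. Recent work reduces this cost. For matroids, \citet{delage25} use the oracle in $\cO(\log\log T)$ rounds, and \citet{nguyen26} make a finite expected number of queries. Both rely on basis exchange, which reduces optimality to comparisons between pairs of elements. For general constraints, the best bound we know of is $\cO(n\log\log T)$ calls, for a gap-free guarantee at a known horizon \citep{kim25}.

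\citet{delage25} close with two directions: reducing the time complexity of semi-bandits other than matroids, and removing from the analysis the constants that grow with the number of arms. We address both through one question. \emph{Can every combinatorial semi-bandit be learned with a number of oracle calls that is polynomial in $n$ and depends on nothing else?}

The difficulty is that the learner cannot always identify an optimal arm and stop. Exponentially many arms may be tied, or separated by gaps too small to have been detected. At any time, an arm that the oracle has never returned may turn out to be the best one.

\paragraph{Contributions}
We answer the question positively with an algorithm called \ouralgo{}.
\begin{enumerate}
\item It makes $\cO(n^2\log n)$ expected oracle calls over an infinite run, and $\cO(n\log T)$ by time $T$. Its other computations take time $\cO(DT)+\poly(n,\log T)$ (Theorem~\ref{th:calls}). These bounds involve neither the gaps nor the number of arms.
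\item At every horizon its regret is $\cO(\sqrt{nDT\log T})$ and also satisfies the logarithmic bounds of \texttt{CUCB}, including the sharper bound for matroids (Theorem~\ref{th:regret}).
\item In the worst case over $D$, its number of calls is optimal among anytime learners up to a factor $\log n$. The same argument shows that the bound of \citet{kim25} is optimal until $\log\log T$ reaches order $D\log(n/D)$ (Theorem~\ref{th:lower} and Corollary~\ref{cor:tight}).
\end{enumerate}

Sections~\ref{sec:related} and~\ref{sec:background} review earlier work and fix the model. Section~\ref{sec:algo} develops the structure behind \ouralgo{} and states the algorithm. Section~\ref{sec:analysis} analyzes it, and Section~\ref{sec:lower} gives the lower bound.

\section{Related Work}\label{sec:related}

\paragraph{Time Complexity in Matroid Bandits}
\texttt{OMM} \citep{kveton14} and the asymptotically optimal \texttt{KL-OSM} \citep{talebi16} run the greedy algorithm in every round. \citet{tzeng24} obtain sublinear time per round for classes of matroids that admit fast dynamic updates. \texttt{MAUB} \citep{delage25} keeps a leader and its neighborhood until the data contradict them. Its bound of $\cO(\log\log T)$ updates hides factors that depend on the gaps and on the number of bases.

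The closest result to ours is \texttt{ECR-KL} \citep{nguyen26}. On Bernoulli matroid bandits it attains the exact asymptotic regret constant with $\cO(n^2\log(D+1))$ expected membership queries. The same paper shows that this constant requires $(n-D)\log_2D$ queries. We share with \texttt{MAUB} and \texttt{ECR-KL} the principle of keeping a certificate until it is refuted, but their certificates exist only because of basis exchange. On matroids, \texttt{ECR-KL} has a better constant and a better query bound than our general method.

\paragraph{General Combinatorial Constraints}
\citet{kveton15} prove that \texttt{CUCB} has regret $\cO(nD\log T/\Delta_{\min})$ and $\cO(\sqrt{nDT\log T})$, where $\Delta_{\min}$ is the smallest positive gap. When rewards may be correlated, these bounds are tight up to a constant and a factor $\sqrt{\log T}$, respectively. \texttt{AROQ-CMAB} \citep{kim25} updates the arm of \texttt{CUCB} on a sparse schedule tuned to $T$. For stochastic linear bandits, \citet{ito19} use $\poly(n,\log T)$ calls. Table~\ref{tab:comparison} compares the semi-bandit results.

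\paragraph{Borrowed Tools}
Updating only when counts grow geometrically \citep{abbasi11} and restarting on squared horizons \citep{auer10} are standard. Oracle answers are cached in lazy conditional gradient methods \citep{braun17}, and growing a span by oracle calls recalls \citet{awerbuch04}. Theorem~\ref{th:critical} extends to subspaces a lemma of Goemans, reported by \citet{radzik92}: a geometrically decreasing sequence of signed subset sums of $n$ reals has length $\cO(n\log n)$. The extension uses rounding in a lattice basis \citep{babai86}. That an $n$-dimensional $0/1$ problem needs only $\poly(n)$ bits of its objective goes back to \citet{frank87}. Our lower bound uses time grids like those for batched bandits \citep{perchet16,gao19}.

\begin{table}[t]
\centering
\caption{Regret and expected number of oracle calls, up to constants. The first two rows count membership queries and the others count linear optimizations. The factor $C_\mu$ depends on the means, $\cB$ is the set of arms, and $\sigma$ and $\Delta_e$ are defined in Section~\ref{sec:background}.}
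\label{tab:comparison}
\resizebox{\linewidth}{!}{
\begin{tabular}{@{}llll@{}}
\toprule
& Arms & Regret & Oracle calls\\
\midrule
\texttt{MAUB} & matroid & $\sum_{e\notin B^*}\log T/(\mu_{\sigma(e)}-\mu_e)$ & $C_\mu|\cB|\,\poly(n)\log\log T$\\
\texttt{ECR-KL} & matroid & asymptotically optimal & $n^2\log(D+1)$\\
\midrule
\texttt{CUCB} & any & $\min\{\sum_{e\notin B^*}D\log T/\Delta_e,\ \sqrt{nDT\log T}\}$ & $T$\\
\texttt{AROQ-CMAB} ($T$ known) & any & $\sqrt{nDT\log T}\,\log\log T$ & $n\log\log T$\\
\ouralgo{} & any & same as \texttt{CUCB} & $\min\{n\log T,\ n^2\log n\}$\\
\bottomrule
\end{tabular}}
\end{table}

\section{Background}\label{sec:background}

For a vector $w$ and a set $I$, we write $w_I=\sum_{e\in I}w_e$, and $\one_I$ is the indicator vector of $I$. Inequalities and absolute values of vectors are coordinatewise. Unless stated otherwise, constants in $\cO(\cdot)$ are absolute.

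\paragraph{Combinatorial Semi-Bandit Setting}
The groundset $E$ has $n\ge2$ elements. The set of arms $\cB\subseteq2^E$ is any nonempty family of sets of size at most $D\le n$. The reward vectors $X(1),X(2),\dots$ are i.i.d.\ with unknown mean $\mu\in[0,1]^E$, and $\EE\exp(\lambda(X_e(t)-\mu_e))\le\exp(\lambda^2/2)$ for all $e$ and $\lambda$. Their coordinates may be arbitrarily dependent. In round $t$ the learner plays $P(t)\in\cB$ and observes $(X_e(t))_{e\in P(t)}$. Let $B^*$ be an optimal arm, not necessarily unique. The gap of an arm and the regret are
\[
\Delta(B)=\mu_{B^*}-\mu_B,\qquad R(T)=\sum_{t\le T}\Delta(P(t)).
\]

\paragraph{Linear Optimization Oracle}
The learner accesses $\cB$ only through an oracle. Given $w\in\mathbb{Q}^E$, with entries of any sign, it returns an arm that \emph{maximizes $w$}, that is, an arm with largest $w_B$. Ties are broken by a fixed order on $2^E$. A learner must play feasible arms almost surely, whatever $\cB$ is. We denote by $Q(T)$ the number of calls made by round $T$, and by $Q(\infty)$ the total number.

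Let $\cB_F=\{B\in\cB:B\subseteq F\}$. If $\cB_F\ne\emptyset$ and $w\in\mathbb{Q}^F$, one call yields a maximizer $\Opt_F(w)$ of $w$ over $\cB_F$: give weight $-1-\|w\|_1$ to the elements outside $F$.

\paragraph{Gap Vectors}
One definition covers the usual logarithmic regret bounds.

\begin{definition}[Gap vector]
A gap vector is any $d\in(0,\infty]^{E\setminus B^*}$ such that $\Delta(B)\ge d_{B\setminus B^*}$ for every suboptimal arm $B$.
\end{definition}

Let $\Delta_e$ be the smallest gap of a suboptimal arm containing $e$, or $\infty$ if there is none. Then $d_e=\Delta_e/D$ is always a gap vector.

Suppose that $\cB$ is the set of bases of a loopless matroid and that $B^*$ is unique. Let $\sigma(e)$ be an element of smallest mean among those of $B^*$ that $e$ can replace. For every basis $B$, there is a bijection $\pi:B\setminus B^*\to B^*\setminus B$ such that each $e$ can replace $\pi(e)$ in $B^*$ \citep{brualdi69}. Since $\Delta(B)=\sum_{e\in B\setminus B^*}(\mu_{\pi(e)}-\mu_e)$, the choice $d_e=\mu_{\sigma(e)}-\mu_e$ is a gap vector.

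\section{Replay Approach to Learn under General Constraints}\label{sec:algo}

The idea is to record the arms played during one phase of \texttt{CUCB}, and then to play the same list again, more and more slowly. This remains a valid optimistic strategy for as long as the data allow all recorded arms to be optimal. We first show how to check this condition without the oracle, and why the check rarely fails.

Throughout, $\beta$ is the power of two in $[18n,36n)$, and
\[
M=\beta^4,\qquad\eta_k=\beta^{-k}\quad(k\ge0).
\]

\subsection{Anchors and Critical Scales}

Fix $F\subseteq E$ with $\cB_F\ne\emptyset$. When working in $\RR^F$, we still write $\mu$ for its restriction to $F$.

\begin{definition}[Script, anchor]
A script is a list $S=(S_1,\dots,S_M)$ of arms in $\cB_F$. An anchor of $S$ is a vector $v\in\RR^F$ that every $S_i$ maximizes over $\cB_F$.
\end{definition}

The vectors maximized by a given arm form a convex set. So if $S_i$ was the answer to a query $w$ and $v$ is an anchor, then $S_i$ also answers $\lambda w+(1-\lambda)v$ for $\lambda\in[0,1]$. When $w$ is $\mu$ plus an exploration bonus and $v$ is close to $\mu$, this vector is $\mu$ plus a bonus smaller by a factor of about $\lambda$. Anchors thus make old answers valid at a finer precision.

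Algorithm~\ref{alg:certify} certifies a whole region of anchors near an estimate $\theta$.

\begin{algorithm}[ht]
\caption{\certify$(S,\theta,\eta)$}\label{alg:certify}
\begin{algorithmic}[1]
\State $H\gets\{\one_{S_i}-\one_{S_1}:i\le M\}$, \ $\rho\gets4n\eta$
\State $U\gets\mathrm{span}(H)$, \ $\Pi\gets$ orthogonal projection of $\RR^F$ onto $U^\perp$\label{line:pass}
\State \textbf{if} $\|\theta-\Pi\theta\|_2>\rho$ \textbf{then return} $U$\label{line:far}
\State Form a list of $\lceil4\ln(2n)\rceil$ independent uniform vectors of $\{-1,1\}^F$, followed by all $\pm\one_{\{e\}}$, $e\in F$
\For{$s$ in this list}
\State $v\gets\Pi(\theta+\rho s)$, \ $B\gets\Opt_F(v)$
\State \textbf{if} $v_B>v_{S_1}$ \textbf{then} add $\one_B-\one_{S_1}$ to $H$ and go to Line~\ref{line:pass}\label{line:add}
\EndFor
\State \textbf{return} $U$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Certification, proof in App.~\ref{app:certify}]\label{lem:certify}
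Let $U$ be the output of \certify$(S,\theta,\eta)$.
\begin{enumerate}
\item[(i)] Every $v\in U^\perp$ with $\|v-\theta\|_\infty\le4\eta$ is an anchor of $S$.
\item[(ii)] If $\|\theta-\mu\|_\infty\le\eta$, then $U$ is spanned by vectors $h\in\{-1,0,1\}^F$ that satisfy $|\ip{h}{\mu}|\le\max\{9n^2\eta,\max_i\Delta(S_i)\}$.
\item[(iii)] On every input, the procedure makes $\cO(n^2)$ calls, and $\cO(n\log n)$ in expectation.
\end{enumerate}
\end{lemma}

The learner will replay $S$ while its confidence box meets $U^\perp$. Replay therefore stops when $\mu$ is detectably far from $U^\perp$, although the generators of $U$ still looked like ties shortly before. A dimension count does not bound the number of such events, because $U$ is rebuilt each time. Its generators may also be very ill-conditioned, so a stop need not correspond to the gap of any arm. The next theorem bounds this number using integrality.

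\begin{theorem}[Critical scales]\label{th:critical}
Let $\mu\in\RR^E$. Call $k$ \emph{critical} if there is a subspace $U\subseteq\RR^E$ such that
\begin{enumerate}
\item[(a)] $U$ is spanned by vectors $h\in\{-1,0,1\}^E$ with $|\ip{h}{\mu}|\le\beta^2\eta_k$; and
\item[(b)] the orthogonal projection $p$ of $\mu$ onto $U$ satisfies $\|p\|_2\ge\eta_k/\beta^2$.
\end{enumerate}
Then fewer than $14n$ integers are critical.
\end{theorem}

\begin{proof}
Let $k$ be critical. Put $x=n\beta^2\eta_k$ and $u=xp/\|p\|_2^2\in U$, so that $\ip{u}{\mu}=x$ and $\|u\|_2\le n\beta^4$. Expand $u$ in a basis of $U$ chosen among the vectors in (a), and round each coefficient to the nearest integer. The result is a vector $z\in\mathbb{Z}^E$ with $\|z-u\|_\infty\le n/2$ and $|\ip{z-u}{\mu}|\le x/2$. Hence
\begin{equation}\label{eq:z}
\|z\|_\infty\le\beta^5,\qquad\tfrac12n\beta^2\eta_k\le\ip{z}{\mu}\le\tfrac32n\beta^2\eta_k.
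\end{equation}

Suppose that $14n$ integers are critical. Take $7n$ of the same parity, in increasing order, with vectors $z_1,\dots,z_{7n}$ as in \eqref{eq:z}. The numbers $x_i=\ip{z_i}{\mu}$ are positive, and $x_{i+1}\le3x_i/\beta^2\le x_i/\beta$.

Consider the sums $\sum_ic_iz_i$ for $c\in\{0,\dots,\beta-1\}^{7n}$. If $c$ and $c'$ first differ at index $i$, then
\[
\Big|\sum_j(c_j-c'_j)x_j\Big|\ge x_i-(\beta-1)\sum_{j>i}x_j>0.
\]
So these sums are $\beta^{7n}$ distinct integer vectors. Their coordinates are at most $7n(\beta-1)\beta^5$ in absolute value, and there are at most $(14n\beta^6)^n<\beta^{7n}$ such vectors. This is a contradiction.
\end{proof}

\subsection{\ouralgo{}}

The algorithm has two layers. A \emph{controller} (Algorithm~\ref{alg:controller}) receives estimates and chooses arms. An outer layer decides how long each arm is played and supplies the estimates.

\begin{algorithm}[ht]
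\caption{Controller of \ouralgo{}}\label{alg:controller}
\begin{algorithmic}[1]
\State $F\gets E$, \ $\theta\gets0$, \ mode $\gets$ \textsf{record}
\For{phase $k=0,1,2,\dots$}
\State $y_e\gets0$ and $r_e\gets\eta_k$ for all $e\in F$
\For{block $i=1,\dots,M$}
\State \textbf{if} mode $=$ \textsf{replay} and no $v\in U^\perp$ has $|v-\theta|\le2r$ \textbf{then} mode $\gets$ \textsf{broken}\label{line:test}
\State \textbf{if} mode $=$ \textsf{replay} \textbf{then} $B_i\gets S_i$ \textbf{else} $B_i\gets\Opt_F(\theta+5r)$\label{line:select}
\State Play $B_i$ during one block of rounds
\For{$e\in B_i$}
\State $y_e\gets y_e+1$
\State \textbf{if} $y_e\in\{1,4,16,\dots\}$ \textbf{then} $r_e\gets r_e/2$ and $\theta_e\gets\mathrm{Estimate}(e,r_e)$
\EndFor
\EndFor
\State $F'\gets\{e\in F:r_e\le\eta_{k+1}\}$
\If{mode $=$ \textsf{broken} or $F'\ne F$}
\State $F\gets F'$, \ restrict $\theta$ to $F$, \ mode $\gets$ \textsf{record}
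\ElsIf{mode $=$ \textsf{record}}
\State $S\gets(B_1,\dots,B_M)$, \ $U\gets$ \certify$(S,\theta,\eta_{k+1})$, \ mode $\gets$ \textsf{replay}
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Picking the Arm to Play}
The controller keeps a set $F$ of surviving elements, with estimates $\theta$ and confidence radii $r$. The test in Line~\ref{line:test} is a linear program and needs no oracle. This test and the call in Line~\ref{line:select} are evaluated only in the first block of a phase and after $(\theta,r)$ has changed. Otherwise the previous result is reused. A phase is \emph{recording} if it starts in mode \textsf{record}, and \emph{broken} if it enters mode \textsf{broken}. No other phase uses the oracle.

\paragraph{Epochs and Block Lengths}
Epoch $j\ge0$ lasts $T_j=(2n)^{2^j}$ rounds. The controller restarts at the beginning of each epoch and is cut off at its end. In epoch $j$, a block of phase $k$ lasts
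\[
\tau_k=128L_j/\eta_k^2\quad\text{rounds},\qquad\text{where }L_j=\lceil4\ln T_j\rceil.
\]
When $\mathrm{Estimate}(e,r_e)$ is requested, let $\hat\mu_e$ be the average of the observations of $e$ in the current phase, clipped to $[0,1]$. The \emph{fresh estimate} is the multiple of $r_e/2$ nearest to $\hat\mu_e$.

\paragraph{Reusing Work across Epochs}
Restarts raise the confidence level, but they must not repeat old calls. The controller does not see $L_j$, so the same estimates and random signs lead it to the same queries. The outer layer therefore keeps a \emph{journal} of the estimates, signs and oracle answers given to the controller.

In each epoch, the journal is read from its beginning. Stored signs and oracle answers are reused as they are. A stored estimate $x$ is reused if $|x-\hat\mu_e|\le3r_e/4$. When the journal is exhausted, fresh estimates, new signs and actual oracle calls are used, and appended to it. If a stored estimate fails its check, we say that a \emph{conflict} occurs. The journal is then erased, and the rest of the epoch runs on fresh estimates, new signs and actual calls, none of which is stored.

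\section{Theoretical Analysis}\label{sec:analysis}

An execution of the controller, finite or infinite, is \emph{accurate} if every value returned by $\mathrm{Estimate}(e,r_e)$ is within $r_e$ of $\mu_e$. In that case $|\theta-\mu|\le r$ holds on $F$ throughout. Indeed, it holds initially, and the reset at the start of a phase does not decrease the radius of a surviving element. When we discuss a block, $\theta$ and $r$ denote their values at its start.

\subsection{Regret Upper-bound}

We begin with facts that do not require accuracy.

\begin{lemma}[Radii]\label{lem:radii}
The following hold in phase $k$ of any execution.
\begin{enumerate}
\item[(i)] In every block, $r_e\ge\eta_k/\beta^2$ for all $e\in F$. Line~\ref{line:select} makes at most $1+2n\log_2\beta$ calls.
\item[(ii)] In the $y$-th block whose arm contains $e$, we have $r_e\le\eta_k/\sqrt y$.
\item[(iii)] If the phase is completed, some block $i$ has $r_{B_i}\le\eta_{k+1}/9$. In particular $B_i\subseteq F'$, so $\cB_F$ never becomes empty.
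\end{enumerate}
\end{lemma}

\begin{proof}
At the start of a block $y_e<M=4^{2\log_2\beta}$, so $r_e$ has been halved at most $2\log_2\beta$ times. This gives (i). Claim (ii) is clear for $y=1$. For $4^\ell<y\le4^{\ell+1}$, the radius is $\eta_k2^{-\ell-1}\le\eta_k/\sqrt y$. By (ii), the sum of $r_{B_i}$ over the $M$ blocks is at most $2n\eta_k\sqrt M$. One term is thus at most $2n\eta_k/\beta^2\le\eta_{k+1}/9$.
\end{proof}

The next lemma shows that replayed arms are exact maximizers of an optimistic vector, just as if the oracle had been called.

\begin{lemma}[Optimism]\label{lem:optimism}
In an accurate execution, $F$ always contains every optimal arm. The arm $B_i$ of each block maximizes over $\cB_F$ some vector $w$ with $\mu+r\le w\le\mu+9r$. Consequently,
\begin{equation}\label{eq:gap}
\Delta(B_i)\le9\,r_{B_i\setminus B^*}.
\end{equation}
\end{lemma}

\begin{proof}
If $B_i$ comes from the oracle, take $w=\theta+5r$, for which $4r\le w-\mu\le6r$.

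Suppose instead that $B_i=S_i$ is replayed in phase $k$ from a script recorded in phase $k_0<k$. The set $F$ has not changed since. Let $r^\circ$ and $w^\circ$ be the radii and the query of block $i$ in phase $k_0$, and let $\lambda=\eta_k/\eta_{k_0}$. The first $i-1$ arms of the two phases coincide, so $r=\lambda r^\circ$ and
\[
4r\le\lambda(w^\circ-\mu)\le6r.
\]
The test in Line~\ref{line:test} has passed, so some $v\in U^\perp$ satisfies $|v-\mu|\le3r\le3\eta_{k_0+1}$. The estimate given to \certify{} was within $\eta_{k_0+1}$ of $\mu$, hence within $4\eta_{k_0+1}$ of $v$. By Lemma~\ref{lem:certify}(i), $v$ is an anchor. Therefore $S_i$ maximizes $w=\lambda w^\circ+(1-\lambda)v$, and
\[
r\le w-\mu=\lambda(w^\circ-\mu)+(1-\lambda)(v-\mu)\le9r.
\]

Now let $B^*$ be any optimal arm, and assume $B^*\subseteq F$ in phase $k$. In each block, $w_{B^*\setminus B_i}\le w_{B_i\setminus B^*}$. With the bounds on $w$, this gives \eqref{eq:gap}. Moreover,
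\[
\mu_{B^*}+r_{B^*}\le w_{B^*}\le w_{B_i}\le\mu_{B^*}+9r_{B_i}.
\]
In the block given by Lemma~\ref{lem:radii}(iii), this yields $r_{B^*}\le\eta_{k+1}$. Radii do not increase within a phase, so $B^*\subseteq F'$. Induction on $k$ completes the proof.
\end{proof}

Call an epoch \emph{clean} if $|\hat\mu_e-\mu_e|\le r_e/4$ at each of its requests $\mathrm{Estimate}(e,r_e)$.

\begin{lemma}[Clean epochs, proof in App.~\ref{app:concentration}]\label{lem:clean}
Epoch $j$ is clean with probability at least $1-T_j^{-2}$. The execution in a clean epoch is accurate, whatever the journal contains. An estimate stored in a clean epoch causes no conflict in a later clean epoch.
\end{lemma}

Summing \eqref{eq:gap} over the clean epochs gives the regret bounds.

\begin{theorem}[Proof in App.~\ref{app:regret}]\label{th:regret}
For every instance, every gap vector $d$ and every $T\ge2n$, \ouralgo{} satisfies
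\[
\EE R(T)\le1+\cO\Big(\sum_{e\notin B^*}\frac{\log T}{d_e}\Big)\qquad\text{and}\qquad\EE R(T)=\cO\big(\sqrt{nDT\log T}\big).
\]
\end{theorem}

The gap vectors of Section~\ref{sec:background} turn the sum into $\sum_{e\notin B^*}D\log T/\Delta_e$ in general, and into $\sum_{e\notin B^*}\log T/(\mu_{\sigma(e)}-\mu_e)$ for matroids. The latter is the rate of \texttt{MAUB}, here without any term that depends on the number of bases.

\subsection{Time Complexity}

We first connect the controller to Theorem~\ref{th:critical}.

\begin{lemma}[Phases that use the oracle]\label{lem:phases}
An accurate execution has fewer than $14n$ broken phases and at most $15n$ recording phases.
\end{lemma}

\begin{proof}
Let phase $k$ be broken, with a script recorded in phase $k_0<k$. We show that the current subspace $U$, viewed in $\RR^E$, makes $k$ critical.

Let $\Pi$ be the projection of $\RR^F$ onto $U^\perp$. When the test fails, it fails for $v=\Pi\mu$. So some $e\in F$ has $|(\Pi\mu-\theta)_e|>2r_e$, whence $|(\mu-\Pi\mu)_e|>r_e\ge\eta_k/\beta^2$. This is condition (b).

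Next consider the generators $h$ given by Lemma~\ref{lem:certify}(ii). If $k=k_0+1$, then \certify{} was run with $\eta=\eta_k$, and \eqref{eq:gap} gives $\Delta(S_i)\le9n\eta_{k_0}=9n\beta\eta_k$. Hence $|\ip{h}{\mu}|\le\beta^2\eta_k$. If $k>k_0+1$, the test passed in the first block of phase $k-1$ with the same $U$. So some $v\in U^\perp$ has $\|v-\mu\|_\infty\le3\beta\eta_k$, and
\[
|\ip{h}{\mu}|=|\ip{h}{\mu-v}|\le3n\beta\eta_k\le\beta^2\eta_k.
\]
Condition (a) holds in both cases, and Theorem~\ref{th:critical} bounds the number of broken phases.

Every recording phase but the first follows a broken phase or a decrease of $F$. The set $F$ decreases at most $n$ times.
\end{proof}

We can now prove the main result.

\begin{theorem}[Horizon-free oracle complexity]\label{th:calls}
For every instance, \ouralgo{} satisfies
\[
\EE Q(\infty)=\cO(n^2\log n),\qquad\text{and}\qquad\EE Q(T)=\cO(n\log T)\quad\text{for all }T\ge2n.
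\]
Outside the oracle, its first $T$ rounds take time $\cO(DT)+\poly(n,\log T)$, where operations on rewards and counters have unit cost.
\end{theorem}

\begin{proof}
Each run of \certify{} that is not read from the journal draws new signs. By Lemma~\ref{lem:certify}(iii), it makes $\cO(n\log n)$ calls in expectation, conditionally on the past. The expected total cost of these runs is thus $\cO(n\log n)$ times their expected number. There is at most one such run per recording phase. By Lemma~\ref{lem:radii}(i), Line~\ref{line:select} also makes $\cO(n\log n)$ calls per phase. It remains to count phases.

\emph{Finite horizon.} If phase $k\ge1$ starts in epoch $j$, then $\beta^{2k}\le M\tau_{k-1}\le T_j$. So epoch $j$ has at most $2^{j+1}$ phases. If it starts by round $T$, then $T_j\le T^2$, that is, $2^j\le2\ln T/\ln(2n)$. Hence $\cO(\log T/\log n)$ phases start by round $T$, and $\EE Q(T)=\cO(n\log T)$.

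\emph{Infinite horizon.} Let $J$ be the last epoch that is not clean, with $J=-1$ if there is none. By Lemma~\ref{lem:clean}, $J$ is almost surely finite, and the expected number of phases in epochs $0,\dots,J$ is at most $\sum_j2^{j+2}T_j^{-2}=\cO(1)$.

All executions after epoch $J$ are accurate. At most one conflict occurs in them, because after a conflict the journal holds only estimates stored in clean epochs. Split the epochs after $J$ into at most three groups: those before this conflict, the epoch of the conflict, and those after it.

In the first group, every epoch follows the same journal and possibly extends it. Their executions are therefore prefixes of one another. Their union is a single accurate execution, and each of its calls is actually made at most once. The same holds for the third group, and the second group is one accurate execution. By Lemma~\ref{lem:phases}, these three executions have $\cO(n)$ phases that use the oracle. Hence $\EE Q(\infty)=\cO(n^2\log n)$.

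\emph{Running time.} Playing an arm and updating its sums and counters takes time $\cO(D)$. All other work occurs at the boundary of a phase or when a radius changes, which happens $\cO(n\log T)$ times by round $T$. A script changes arm $\cO(n\log n)$ times and is stored in run-length form. The vectors $\theta$ and $r$ have dyadic entries of $\cO(\log T)$ bits. Each linear program and each run of \certify{} thus takes time $\poly(n,\log T)$.
\end{proof}

For a matroid, a call is one run of the greedy algorithm, with $n$ membership queries of cost $\mathcal{T}_m$ each. The expected total time is then $\cO(DT+n^3\mathcal{T}_m\log n)+\poly(n,\log T)$. The bound for \texttt{MAUB} is $\cO(nT+|\cB|\,\poly(n)\,\mathcal{T}_m\log\log T)$, with a constant that depends on the gaps.

\section{Lower Bound on Oracle Calls}\label{sec:lower}

A learner can only play arms that the oracle has returned. We show that low regret forces it to play many different arms. In the hard instances, about $n$ elements must be explored throughout the run, and the cheapest way to explore them changes each time a smaller gap becomes visible.

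\begin{theorem}[Proof in App.~\ref{app:lower}]\label{th:lower}
Let $2\le D\le n/4$ and $\kappa\ge1$. Put
\[
\Lambda=(D-1)\Big\lfloor\log_2\frac{n}{2(D-1)}\Big\rfloor=\Theta\big(D\log(n/D)\big),\qquad\Gamma=\lceil2^{45}\kappa^6\rceil,
\]
and let $T\ge\Gamma$. Consider any learner, which may know $T$, and the instances with independent Bernoulli rewards and arms of size at most $D$.
\begin{enumerate}
\item[(a)] If $\EE R(t)\le\kappa\sqrt t$ for all $t\le T$ on every instance, then on some instance
\[\EE Q(T)\ge\tfrac n8\min\{\Lambda,\lfloor\log_\Gamma T\rfloor\}.\]
\item[(b)] If $\EE R(T)\le\kappa\sqrt T$ on every instance, then on some instance
\[\EE Q(T)\ge\tfrac n8\min\{\Lambda,\lfloor\log_5\log_\Gamma T\rfloor\}.\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:tight}
Fix a sufficiently large constant $c$, and let $\kappa=(n\log T)^c$ and $n\ge8$. Consider all instances on $n$ elements with rewards in $[0,1]$. Let $Q_a^*$ and $Q_b^*$ be the infimum of the worst-case value of $\EE Q(T)$ over learners that meet the regret requirement in (a) and (b), respectively. With $C$ and the implied constants depending only on $c$,
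\begin{align*}
\Omega\big(n\min\{n,\log T/\log n\}\big)&\le Q_a^*\le\cO\big(n\min\{n\log n,\log T\}\big)&&\text{for }T\ge n^C,\\
\Omega\big(n\min\{n,\log\log T\}\big)&\le Q_b^*\le\cO\big(n\min\{n\log n,\log\log T\}\big)&&\text{for }T\ge n^{C\log n}.
\end{align*}
\end{corollary}

\begin{proof}
\ouralgo{} meets both requirements, by Theorem~\ref{th:regret} and the bound $R(t)\le Dt$ for $t<2n$. The upper bounds follow from Theorem~\ref{th:calls} and, for $Q_b^*$, from the guarantee of \citet{kim25} in Table~\ref{tab:comparison}.

For the lower bounds, take $D=\lfloor n/4\rfloor$. Then $\Lambda=\Omega(n)$ and $\log\Gamma=\cO(\log n+\log\log T)$. So $\log_\Gamma T$ is $\Omega(\log T/\log n)$ if $\log T\le n^2$, and $\Omega(n)$ otherwise. If $T\ge n^{C\log n}$, it is $\Omega(\sqrt{\log T})$. Apply Theorem~\ref{th:lower}.
\end{proof}

In each line the two bounds differ by a factor $\cO(\log n)$. The number of calls must therefore grow with the horizon for a long time, but it stops growing at about $n^2$.

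\section{Discussion and Perspectives}

Matroid structure is not needed to learn with a horizon-free number of oracle calls. Two properties are enough: the vectors maximized by an arm form a convex set, and arms are $0/1$ vectors. The first allows old answers to be reused at finer precisions. The second limits the number of precisions at which this reuse fails.

Several questions remain open. For small $D$, the horizon-free complexity lies between $\Omega(nD\log(n/D))$ and $\cO(n^2\log n)$. Our oracle is exact and accepts weights of both signs, and we do not treat approximation oracles or full-bandit feedback. We match the regret bounds of \texttt{CUCB}, and not the smaller ones available when rewards are independent. Finally, the constants are large and have not been optimized, so we make no claim about practical performance.

\appendix

\section{Concentration Inequality}\label{app:concentration}

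\begin{proof}[Proof of Lemma~\ref{lem:clean}]
A request in epoch $j$ is indexed by a triple $(k,e,\ell)$, where $y_e=4^\ell$. It uses $N=4^\ell\tau_k$ observations and has radius $r_e=\eta_k2^{-\ell-1}$, so $Nr_e^2=32L_j$.

Fix a triple. Let $I_t$ indicate that round $t$ supplies one of the first $N$ observations of $e$ in phase $k$ of epoch $j$. It is determined before $X(t)$ is drawn. Hence, for every $\lambda\in\RR$,
\[
\exp\Big(\lambda\sum_{s\le t}I_s(X_e(s)-\mu_e)-\frac{\lambda^2}{2}\sum_{s\le t}I_s\Big)
\]
is a supermartingale. Apply Markov's inequality at the end of the epoch with $\lambda=\pm r_e/4$. Since clipping does not increase the error, the probability that the request is made and $|\hat\mu_e-\mu_e|>r_e/4$ is at most
\[
2\exp(-Nr_e^2/32)=2\exp(-L_j)\le2T_j^{-4}.
\]
A request can be made only if $4^{k+\ell}\le T_j$. As $T_j\ge4$, this leaves at most $(1+\log_4T_j)^2\le T_j$ pairs $(k,\ell)$. The epoch thus fails to be clean with probability at most $2nT_j^{-3}\le T_j^{-2}$.

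In a clean epoch, a fresh estimate is within $r_e/4+r_e/4$ of $\mu_e$, and a reused one is within $3r_e/4+r_e/4$. So the execution is accurate. An estimate stored in a clean epoch is within $r_e/2$ of $\mu_e$. It is therefore within $3r_e/4$ of $\hat\mu_e$ at the same request of any later clean epoch.
\end{proof}

\section{Certification}\label{app:certify}

\begin{proof}[Proof of Lemma~\ref{lem:certify}]
A \emph{pass} starts at each visit to Line~\ref{line:pass}. We say that a vector $s$ \emph{fails} if $S_1$ does not maximize $\Pi(\theta+\rho s)$ over $\cB_F$. A vector $h$ added in Line~\ref{line:add} has $\ip{h}{v}>0$ for some $v\in U^\perp$, so $h\notin U$. There are thus at most $n+1$ passes.

(i) Let $v\in U^\perp$ with $\|v-\theta\|_\infty\le4\eta$. Then $\|\theta-\Pi\theta\|_2\le\|\theta-v\|_1\le\rho$, so the procedure did not return in Line~\ref{line:far}. Hence no vector failed in the last pass. Since $\|v-\theta\|_1\le\rho$, the vector $v$ is a convex combination of the points $\theta\pm\rho\one_{\{e\}}$. So $v=\Pi v$ is a convex combination of their projections, all of which $S_1$ maximizes. Thus $S_1$ maximizes $v$. So does each $S_i$, because $v$ is orthogonal to $\one_{S_i}-\one_{S_1}$.

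(ii) An initial generator has $|\ip{h}{\mu}|=|\Delta(S_1)-\Delta(S_i)|\le\max_i\Delta(S_i)$. Let $h=\one_B-\one_{S_1}$ be added at a query $v$. Then $\ip{h}{\mu}\le\Delta(S_1)$. Moreover,
\[
\|v-\mu\|_2\le\rho\|s\|_2+\|\Pi\theta-\theta\|_2+\|\theta-\mu\|_2\le(4n^{3/2}+4n+n^{1/2})\eta\le9n^{3/2}\eta.
\]
As $\ip{h}{v}>0$ and $\|h\|_2\le\sqrt n$, we get $\ip{h}{\mu}>\ip{h}{\mu-v}\ge-9n^2\eta$.

(iii) Each pass makes $\cO(n)$ calls, which gives the first bound. Consider a pass that does not return in Line~\ref{line:far} and in which some coordinate vector $\xi\one_{\{f\}}$, with $\xi=\pm1$, would fail. Then some $h=\one_B-\one_{S_1}$ satisfies
\[
\ip{\Pi h}{\theta}+\rho\,\xi\,(\Pi h)_f>0.
\]
A uniform sign vector $s$ has $s_f=\xi$ with probability $1/2$. Independently, $\sum_{e\ne f}s_e(\Pi h)_e\ge0$ with probability at least $1/2$. When both hold, $s$ fails. The pass therefore reaches the coordinate vectors with probability at most $(3/4)^{4\ln(2n)}\le1/(2n)$, and spends at most one call on them in expectation. Any other pass that reaches them is the last one. The expected number of calls is at most $(n+1)(\lceil4\ln(2n)\rceil+1)+2n$.
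\end{proof}

\section{Regret}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{th:regret}]
Epochs that are not clean contribute at most $\sum_jDT_j\cdot T_j^{-2}\le1$ in expectation. An epoch that starts by round $T\ge2n$ has $T_j\le T^2$. Since $\ln T_j$ doubles with $j$, the sums over these epochs satisfy $\sum_jL_j=\cO(\log T)$ and $\sum_j\sqrt{L_j}=\cO(\sqrt{\log T})$. It thus suffices to bound the regret of a clean epoch, up to round $T$, by $\cO(L\sum_{e\notin B^*}1/d_e)$ and by $\cO(\sqrt{nDTL})$, where $L=L_j$. Inequality \eqref{eq:gap} holds throughout such an epoch.

\paragraph{Gap-dependent bound}
We use reverse amortization, as in \citet{wang17}. If $B_i$ is suboptimal, then
\[
\Delta(B_i)=2\Delta(B_i)-\Delta(B_i)\le\sum_{e\in B_i\setminus B^*}(18r_e-d_e)\le\sum_{e\in B_i\setminus B^*}18r_e\one\{18r_e>d_e\}.
\]
Fix $e\notin B^*$ with $d_e<\infty$, and let $x_k=18\eta_k/d_e$. By Lemma~\ref{lem:radii}(ii), the $y$-th block of phase $k$ containing $e$ is charged to $e$ only if $y<x_k^2$. Phases with $x_k\le1$ therefore contribute nothing. Since $y\le M=\beta^4$, each other phase contributes at most
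\[
\tau_k\sum_{1\le y\le\min\{x_k^2,\beta^4\}}\frac{18\eta_k}{\sqrt y}\le36\,\tau_k\eta_k\min\{x_k,\beta^2\}=\cO\Big(\frac{L}{d_e}\min\Big\{1,\frac{\beta^2}{x_k}\Big\}\Big).
\]
The values $x_k>1$, in increasing order, exceed $1,\beta,\beta^2,\dots$ respectively. So the last minima sum to at most $4$, and the total charge of $e$ is $\cO(L/d_e)$.

\paragraph{Gap-free bound}
The $N$-th observation of $e$ in phase $k$ falls in its $y$-th block, with $y\ge N/\tau_k$. At that time $r_e\le\eta_k/\sqrt y\le\sqrt{128L/N}$. Let $t_k$ be the number of rounds spent in phase $k$ up to round $T$, and let $N_{e,k}$ be the number of those in which $e$ is played. Then $\sum_eN_{e,k}\le Dt_k$. By \eqref{eq:gap} and the Cauchy--Schwarz inequality, the regret of the phase is at most
\[
18\sqrt{128L}\sum_e\sqrt{N_{e,k}}\le18\sqrt{128L\,nDt_k}.
\]
The lengths of completed phases grow by a factor $\beta^2$, and only the last phase can be incomplete. Hence $\sum_k\sqrt{t_k}\le3\sqrt T$, which proves the bound.
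\end{proof}

\section{Lower Bound}\label{app:lower}

We use a standard change of measure. Bernoulli laws with means in $[1/4,3/4]$ that differ by $\delta$ have divergence at most $16\delta^2/3$. Suppose that two instances with means in this range differ by at most $\delta$ on some elements and agree on the others. Suppose also that an experiment makes at most $N$ observations of the former elements. By the chain rule and Pinsker's inequality, the total variation distance between the two laws of the experiment is at most
\begin{equation}\label{eq:tv}
2\delta\sqrt N.
\end{equation}

\begin{lemma}[Distinct arms]\label{lem:distinct}
Let $K\le\Lambda$. Let integers $1=t_0<t_1<\dots<t_K$ and reals $R_i\ge\sqrt{t_i}$ satisfy
\begin{equation}\label{eq:grid}
t_i^4\ge2^{44}R_i^6\,t_{i-1}\qquad(1\le i\le K).
\end{equation}
Suppose that a learner has $\EE R(t_i)\le R_i$ for $1\le i\le K$ on every instance of Theorem~\ref{th:lower}. Then on some instance it plays at least $nK/8$ distinct arms by round $t_K$, in expectation.
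\end{lemma}

\begin{proof}
\emph{Instances.} Let $b=\lfloor\log_2(n/(2(D-1)))\rfloor$. Form $D-1$ disjoint groups of $2^b$ elements, each labeled by $\{0,1\}^b$. At least $n/2$ elements remain, and we call them \emph{selectors}. An arm consists of one selector and one element of each group. Concatenating labels, we write it as $(a,z)$, where $a$ is the selector and $z\in\{0,1\}^\Lambda$. This family is the same in all instances below.

Let $\delta_i=1/(16\sqrt{t_i})$. By \eqref{eq:grid}, $t_i\ge4t_{i-1}$, so $\sum_{i\ge1}\delta_i\le1/16$. For $s\in\{0,1\}^K$, define an instance with law $\PP_s$ as follows. Selectors have mean $1/2$. A group element has mean $1/2-\sum_i\delta_i$, where the sum runs over the positions $i\le K$ that belong to its group and at which its label differs from $s$. Thus
\[
\Delta(a,z)=\sum_{i\le K}\delta_i\one\{z_i\ne s_i\}.
\]
We say that bit $i$ of the arm is \emph{wrong} if $z_i\ne s_i$.

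Fix a selector $a$ and an index $1\le i\le K$, and put $m=128R_i\sqrt{t_{i-1}}$. Since $t_{i-1}^{1/4}\le R_i^{1/2}$, condition \eqref{eq:grid} gives
\begin{equation}\label{eq:room}
m+128R_i\sqrt m\le(128+128^{3/2})R_i^{3/2}t_{i-1}^{1/4}\le2^{11}R_i^{3/2}t_{i-1}^{1/4}\le t_i.
\end{equation}

\emph{The selector is played often.} Let $A$ be the event that $a$ is played at most $m$ times by round $t_i$. Modify instance $s$ by raising the mean of $a$ by $\gamma=1/(16\sqrt m)$. Each round without $a$ then costs at least $\gamma$. By Markov's inequality and \eqref{eq:room}, $A$ has probability at most $R_i/(\gamma(t_i-m))\le1/8$ in the modified instance.

The event $A$ is determined by the run stopped at round $t_i$, or just before observation number $\lfloor m\rfloor+1$ of $a$ if that comes first. By \eqref{eq:tv}, $\PP_s(A)\le1/8+2\gamma\sqrt m=1/4$.

\emph{Earlier bits are rarely wrong.} Under $\PP_s$, a round with a wrong bit among $1,\dots,i-1$ costs at least $\delta_{i-1}$. So more than $m=8R_i/\delta_{i-1}$ such rounds occur by round $t_i$ with probability at most $1/8$. Combining the two steps, with probability at least $5/8$ some round up to $t_i$ plays $a$ with no wrong bit among $1,\dots,i-1$.

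\emph{Bit $i$ is still unknown.} For $x\in\{0,1\}$, let $G_x$ be the event that such a round exists and that $z_i=x$ in the first one. These events depend on $s$ only through $s_1,\dots,s_{i-1}$. Let $s^0$ and $s^1$ differ only at position $i$, with $s^x_i=x$. The two instances differ by $\delta_i$ on one group, which is observed once per round. By \eqref{eq:tv},
\[
\PP_{s^0}(G_1)+\PP_{s^1}(G_0)\ge\PP_{s^0}(G_1)+\PP_{s^0}(G_0)-2\delta_i\sqrt{t_i}\ge\tfrac58-\tfrac18=\tfrac12.
\]

Now draw $s$ uniformly. With probability at least $1/4$, the learner plays by round $t_K$ an arm whose selector is $a$ and whose first wrong bit is $i$. Different pairs $(a,i)$ give different arms, and there are at least $nK/2$ pairs. The expected number of distinct arms is thus at least $nK/8$ on average over $s$, and hence for some $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
On the family $\cB$ of Lemma~\ref{lem:distinct}, the learner almost surely plays only arms that the oracle has already returned. Indeed, suppose that with positive probability it plays $B$ before $B$ is returned. Until $B$ is returned, the oracles of $\cB$ and $\cB\setminus\{B\}$ give the same answers. So on $\cB\setminus\{B\}$, with the same rewards, the learner would play an infeasible arm with positive probability. Hence $Q(T)$ is at least the number of distinct arms played, and it remains to choose a grid with $t_K\le T$.

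For (a), take $K=\min\{\Lambda,\lfloor\log_\Gamma T\rfloor\}$, $t_i=\Gamma^i$ and $R_i=\kappa\sqrt{t_i}$. Condition \eqref{eq:grid} reads $t_i\ge2^{44}\kappa^6t_{i-1}$, which holds.

For (b), take $K=\min\{\Lambda,\lfloor\log_5\log_\Gamma T\rfloor\}$, $t_i=\lceil T^{1-5^{-i}}\rceil$ and $R_i=\kappa\sqrt T$. For $1\le i\le K$,
\[
\frac{t_i^4}{t_{i-1}}\ge\frac{T^{4-4\cdot5^{-i}}}{2\,T^{1-5\cdot5^{-i}}}=\tfrac12T^3\,T^{5^{-i}}\ge\tfrac12\Gamma T^3\ge2^{44}R_i^6.
\]
In both cases Lemma~\ref{lem:distinct} gives the claimed bound.
\end{proof}

\end{document}
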